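# How far finite rank lowers the recovery threshold of multi-modal learning in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keup and Zdeborová computed the recovery threshold for two noisy matrices with correlated rank-one spikes. They expected that at finite rank the transition of the strongest signal direction would stay in place. We show that it generically moves, and determine by how much. The model has $L$ modalities of rank $r$, Gaussian noise, and Gaussian or strictly sub-Gaussian priors. The effective signal-to-noise ratio exceeds that of the best rank-$k$ sub-model by a factor of at most $\min\{r/k,(1+\sqrt L)/2\}$, which is tight up to an absolute constant for all $L$ and $k\le r$. With two modalities, one of them just below its own threshold, the signal-to-noise ratio needed in the other can drop by a factor arbitrarily close to $r$. These gains require fitting several factors jointly. The best rank-$k$ sub-model gives the exact threshold for learners that fit $k$ linear features per modality at a time, in a fixed number of stages, by sampling from a Lipschitz objective or maximizing a non-degenerate one. The leading components of PLS and CCA are cases with $k=1$.

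## 1 Introduction

Several measurements of the same samples can together reveal a signal that none of them reveals alone. Keup and Zdeborová [1] quantified this for two matrices with correlated rank-one spikes, and rigorous algorithms now attain their threshold [2, 3]. Section 1.1 of [1] motivates the restriction to rank one by analogy with a single matrix, where further spikes do not affect the transition of the strongest one. This raises two questions:

- Can several weak factors per modality together beat the best choice of one factor per modality, and by how much?
- If so, can a method that fits one factor at a time, such as partial least squares (PLS), obtain that gain?

We answer the first question with matching bounds and examples, and the second with a lower bound. The analogy fails because the covariance of one modality can always be diagonalized, whereas the covariances within and between modalities usually have no common diagonal form.

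### 1.1 Spiked multi-modal model of finite rank

For $z=1,\dots,L$ we observe

$$X^z=(n_zd)^{-1/4}\,W^z(V^z)^T+\xi^z\in\mathbb R^{n_z\times d},\qquad V^z=GA_z^T. \tag{1}$$

The matrices $A_z\in\mathbb R^{r\times K}$ are known. The matrices $W^z\in\mathbb R^{n_z\times r}$, $G\in\mathbb R^{d\times K}$ and $\xi^z$ are independent, and $\xi^z$ has i.i.d. $\mathcal N(0,1)$ entries. Each of $W^z$ and $G$ has i.i.d. rows $x$ from a fixed law with identity covariance and

$$\mathbb E\,e^{\langle u,x\rangle}\le e^{|u|^2/2}\quad\text{for all }u. \tag{2}$$

Gaussian and Rademacher entries satisfy (2). We let $d\to\infty$ with $L,r,K,A$ fixed and $\alpha_z=d/n_z$ converging in $(0,\infty)$. The latent covariance $\Sigma$ has blocks $\Sigma_{zz'}=A_zA_{z'}^T$.

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tuples, and $\|\cdot\|$ for the operator norm. Limits and $o(\cdot)$ for random quantities are in probability, and "w.h.p." means with probability tending to one.

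Put $P_z=A_z^TA_z$ and $\mathcal AH=(A_zHA_z^T)_z$. The *effective signal-to-noise ratio* (SNR) is

$$\eta=\eta(A)=\|\mathcal A\|^2=\Big\|\sum_zP_z\otimes P_z\Big\|. \tag{3}$$

It scales as the fourth power of the signal amplitude. It is also the top eigenvalue of the linearized state evolution

$$(\mathcal A\mathcal A^*M)_z=\sum_{z'}\Sigma_{zz'}M_{z'}\Sigma_{z'z}.$$

For $r=1$ and $L=2$, in the notation of [1],

$$\eta=\tfrac12\Big(\tilde\lambda_X+\tilde\lambda_Y+\sqrt{(\tilde\lambda_X-\tilde\lambda_Y)^2+4\hat c_v^4\tilde\lambda_X\tilde\lambda_Y}\Big),$$

and $\eta=1$ is the threshold found there.

### 1.2 Related work

At rank one, Li [2] attained the threshold of [1] by counting cycles. Du, Hu and Lepsveridze [3] gave spectral algorithms with matching impossibility results. Yang, Sen and Lu [4] treated any number of rank-one Wigner views. Mergny and Zdeborová [5] found the threshold of PLS at finite rank when the factors are correlated in separate pairs.

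Model (1) belongs to the matrix tensor product framework of Reeves [6]. Rossetti and Reeves [7] characterize recovery by approximate message passing (AMP) in that framework through a linear operator of the above type. We therefore claim no novelty for $\eta=1$ as the unrestricted threshold. Our subjects are its distance from the low-rank thresholds and the methods that are confined to those thresholds. We know of no earlier result on either for this model.

The closest analogue occurs in multi-index models. There, spectral methods with scalar preprocessing have a threshold given by a rank-one variational problem [8], while matrix-valued preprocessing attains the AMP threshold [9, 10]. Those analyses concern eigenvectors of a given family of matrices. Our lower bound covers general objectives.

Several tools are borrowed. Lemma 2 is a conditioned second-moment argument as in [11, 12]. Our spectral method is of the TAP type used in [3, 4], and the idea of building it from a weakened reference model comes from [3]. Its analysis relies on [13]. The many-modality examples use the gap between product and entangled inputs of a quantum channel [14] and the idea of a quantum expander [15].

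### 1.3 Main contributions

For model (1) under assumption (2), we prove the following.

- The largest gain of rank $r$ over the best rank-$k$ sub-model has order $\min\{r/k,\sqrt L\}$. For $L\ge2$ and $k<r$, almost every covariance has a strict gain (Theorem 2).
- With two modalities, the first subcritical, finite rank lowers the SNR needed in the second by a factor of at most $r+1$. Factors arbitrarily close to $r$ occur when the first is nearly critical (Theorem 3).
- The best rank-$k$ sub-model gives the exact threshold for the learners of width $k$ defined in Section 2.2 (Theorem 1).
- An explicit example with $r^2$ modalities, for $r$ a power of two, has a gain that grows linearly with the width (Theorem 4).

The main text gives the statements and ideas. The longer proofs are in the appendices.

## 2 Methods: Sub-models and narrow learners

### 2.1 Sub-models of rank $k$

For $1\le k\le r$, let $\mathcal P_k$ be the set of tuples $\Pi=(\Pi_z)$ of rank-$k$ orthogonal projections of $\mathbb R^r$. The *sub-model* $X^\Pi$ is (1) with $A_z$ replaced by $\Pi_zA_z$. Define

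$$\eta_k=\max_{\Pi\in\mathcal P_k}\eta(\Pi A),\qquad \eta_1\le\dots\le\eta_r=\eta. \tag{4}$$

Thus $\eta_1$ is the rank-one formula evaluated at the most favorable choice of one direction per modality. Let $|\cdot|_{(k)}$ be the Euclidean norm of the $k$ largest singular values.

**Lemma 1.** We have

$$\eta_k=\max_{H\succeq0,\ |H|=1}\ \sum_z|A_zHA_z^T|_{(k)}^2=\max_{\substack{M_z\succeq0,\ \operatorname{rank}M_z\le k\\ |M|=1}}|\mathcal A^*M|^2. \tag{5}$$

*Proof.* The singular value decomposition gives $H=YZ^T$ with $|YY^T|=|ZZ^T|=|H|$. Since $|A_zHA_z^T|^2=\langle Y^TP_zY,Z^TP_zZ\rangle$, Cauchy–Schwarz gives

$$|\mathcal AH|^2\le|\mathcal A(YY^T)|\,|\mathcal A(ZZ^T)|.$$

So the norm in (3) is attained at some $H\succeq0$, and the same holds in each sub-model. For $N\succeq0$, the number $|N|_{(k)}$ is the maximum of $|\Pi_zN\Pi_z|$, which gives the first formula. It is also the maximum of $\langle M_z,N\rangle$ over unit $M_z\succeq0$ of rank at most $k$. Hence $\sqrt{\eta_k}=\max\langle M,\mathcal AH\rangle$, and maximizing over $H$ first gives the second formula. ∎

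### 2.2 Learners of width $k$

An *encoder* is a tuple $\theta=(\theta^z)$ with $\theta^z\in\mathbb R^{n_z\times k}$ and $|\theta|\le1$. Its *embedding* and its *overlap* are

$$y^z(\theta)=(X^z)^T\theta^z/\sqrt d,\qquad m^z(\theta)=(W^z)^T\theta^z/\sqrt{n_z}.$$

It *recovers* the signal if $|m(\theta)|\ge\epsilon$ w.h.p. for some fixed $\epsilon>0$.

A learner chooses encoders $\theta_1,\dots,\theta_T$ in turn from a deterministic compact set $\Theta$, with $T$ fixed. At stage $t$ it uses a score

$$f_t=F_t\big(\theta_1,\dots,\theta_t;\,y(\theta_1),\dots,y(\theta_t)\big).$$

The function $F_t$ is deterministic and continuous. On each ball of fixed radius it is Lipschitz in the embeddings, uniformly in $d$ and in the encoders. It may depend on all model parameters and need not be efficiently computable. A *learner of width $k$* is one of the following.

- A **sampler** draws $\theta_t$ with density proportional to $e^{df_t}$ with respect to a deterministic probability measure $\pi_t$ on $\Theta$.
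- A **non-degenerate optimizer** chooses $\theta_t$ to maximize $f_t$ up to $o(1)$, and its scores satisfy the next condition.

Let $\mathcal O_\delta(X)$ be the set of sequences in which every $\theta_t$ scores within $\delta$ of the maximum, given its predecessors. Non-degeneracy requires that for all $\epsilon,\gamma>0$ there is $\delta>0$ such that, w.h.p., $e^{\gamma d}$ balls of radius $\epsilon$ cover $\mathcal O_\delta(\xi)$. This condition concerns pure noise only. Some condition is needed, because every encoder maximizes a constant score.

One admissible score is $-\inf_\phi d^{-1}\sum_j\ell_\phi(\sqrt d\,y_j)$, minus any continuous penalty on $\theta$. Here $y_j$ is the embedding of sample $j$, and the losses $\ell_\phi\ge0$ satisfy $|\ell_\phi(u)-\ell_\phi(u')|\le C(1+|u|+|u'|)|u-u'|$. This allows an arbitrary fusion network $\phi$ after a first layer with $k$ units per modality.

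### 2.3 A spectral method of width $k$

Suppose $\eta_k>1$. Let $\Pi_z=U_zU_z^T$ attain (4), where $U_z\in\mathbb R^{r\times k}$ has orthonormal columns. Set

$$B_z=\eta_k^{-1/3}U_z^TA_z,\qquad D_z=I+\alpha_z^{1/2}B_zB_z^T,\qquad D_0=I+\sum_z\alpha_z^{-1/2}B_z^TB_z.$$

On the sphere $|\theta|=1$, consider

$$f(\theta)=\Big|\sum_z\alpha_z^{1/4}y^z(\theta)B_zD_0^{-1/2}\Big|^2-\sum_z\big|\theta^zD_z^{1/2}\big|^2. \tag{6}$$

This is a quadratic form. Its maximizer is a top eigenvector of a symmetric matrix of size $k\sum_zn_z$.

## 3 Results: Recovery thresholds

### 3.1 The threshold at a given width

**Theorem 1.** Consider model (1) under assumption (2), and let $1\le k\le r$.

(i) If $\eta_k<1$, every learner of width $k$ has $m(\theta_t)\to0$ for all $t\le T$. If $\eta<1$, every estimator has vanishing overlap.

(ii) If $\eta_k>1$, every maximizer of (6) recovers the signal. So does the one-stage sampler with score $\beta f$ and uniform measure on the sphere, for a large enough constant $\beta$.

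Part (i) rests on the fact that $m^z(\theta)$ has rank at most $k$. Each encoder therefore has exactly the same embedding in some rank-$k$ sub-model as in the full model. That sub-model depends on the encoder, but a net of bounded size approximates all sub-models. In each of them informative encoders are exponentially unlikely, and this margin absorbs the approximation error. Appendices A–C give the proof.

### 3.2 The largest gain from finite rank

**Theorem 2.** Let $1\le k\le r$ and $L\ge1$.

(i) Every model satisfies

$$\eta\le\min\Big\{\frac rk,\ \frac{1+\sqrt L}{2}\Big\}\,\eta_k.$$

(ii) There is an absolute constant $c>0$ such that, for all $k,r,L$, some model has

$$\eta/\eta_k\ge c\min\{r/k,\sqrt L\}.$$

For fixed $k$ and $r$, the supremum of $\eta/\eta_k$ tends to $r/k$ as $L\to\infty$.

(iii) If $L\ge2$, then $\eta_1<\eta_2<\dots<\eta_r$ for Lebesgue-almost every positive definite $\Sigma$.

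The proof is in Appendix D. Whenever $\eta_k<\eta$, rescaling the signal gives a regime with $\eta_k<1<\eta$. There an eigenvector computation recovers the signal, while recovery is impossible in every rank-$k$ sub-model and every learner of width $k$ fails. By (iii), reaching the optimal threshold generically requires the full width $r$, even with two modalities.

### 3.3 Two modalities

For $L=2$, Theorem 2 gives $\eta\le1.21\,\eta_1$. So the expectation of [1] is approximately right when both signals are scaled together. It can be far off when we fix one modality and ask how strong the other must be.

Let $\|A_1\|<1$, so that the first modality is subcritical on its own. Let $A_2=\lambda^{1/4}A_*$ with $A_*\ne0$, and put

$$\lambda_k=\inf\{\lambda\ge0:\eta_k>1\}.$$

By (5), $\eta_k$ is convex and nondecreasing in $\lambda$, and it is below $1$ at $\lambda=0$. Hence $\lambda_k$ is the threshold at width $k$.

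**Theorem 3.** In this setting $\lambda_r\le\lambda_1\le(r+1)\lambda_r$. For every $r$ and $\epsilon>0$, some model with $A_*$ of rank one has $\lambda_1\ge(r-\epsilon)\lambda_r$.

In the example, all $r$ factors of the first modality are nearly critical, at geometrically separated distances from criticality. Their contributions add up in the full model, whereas a single direction captures essentially one of them. The proof is in Appendix E.

## 4 An explicit example and comparison to PLS and CCA

With many modalities, the gain does not need nearly critical factors.

**Theorem 4.** Let $r\ge2$ be a power of two and $L=r^2$. There is an explicit model with $\Sigma_{zz}=I_r$ for all $z$ such that $\eta=r$ and $k\le\eta_k\le k+3$ for all $k\le r$.

*Proof.* We use real stabilizer projections [16]. Let $\mathbb F$ be the field with $r$ elements, and let $\psi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Take $K=r^2$ and index the basis of $\mathbb R^K$ by $\mathbb F^2$. For $a,b\in\mathbb F^2$ define the signed permutation matrix

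$$E_{a,b}\,e_x=\psi(b\cdot x)\,e_{x+a}.$$

Then $E_{a,b}E_{a',b'}=\psi(b\cdot a')E_{a+a',b+b'}$, and every $E_{a,b}$ other than $E_{0,0}=I$ is traceless. So these matrices form an orthogonal basis of $\mathbb R^{K\times K}$.

For $t,s\in\mathbb F$ put $R_t(s)=E_{s(1,t),\,s(t^3,t^2)}$. In characteristic two, $(1,t)\cdot(t^3,t^2)=0$. Hence $R_t(s)R_t(s')=R_t(s+s')$, and each $R_t(s)$ is a symmetric involution. For $z=(t,u)\in\mathbb F^2$, the matrix

$$P_z=\frac1r\sum_{s}\psi(us)R_t(s)$$

is therefore an orthogonal projection of trace $r$. Let the rows of $A_z$ be an orthonormal basis of its range.

Summing over $u$ gives $\sum_zP_zHP_z=r^{-1}\sum_{t,s}R_t(s)HR_t(s)$. Moreover,

$$R_t(s)E_{a,b}R_t(s)=\psi\big(s(a_1t^3+a_2t^2+b_2t+b_1)\big)E_{a,b}.$$

Thus $E_{a,b}$ is an eigenvector of $\mathcal A^*\mathcal A$, and its eigenvalue is the number of roots of this polynomial in $\mathbb F$. That number is $r$ for the identity and at most $\min\{3,r\}$ otherwise. So $\eta=r$.

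Write a unit matrix as $H=hI/r+H_0$ with $H_0$ traceless, so that $h^2+|H_0|^2=1$. The triangle inequality gives

$$\Big(\sum_z|A_zHA_z^T|^2_{(k)}\Big)^{1/2}\le\sqrt k\,|h|+\sqrt3\,|H_0|\le\sqrt{k+3}.$$

Finally, $\eta_k\ge k$ by Theorem 2(i). ∎

Scale this model so that every factor has effective SNR $\tilde\lambda$. The thresholds are then as follows.

| Method | Critical $\tilde\lambda$ |
|---|---|
| One modality alone | $1$ |
| Best learner of width one | between $1/4$ and $1$ |
| Best learner of width $k$ | between $1/(k+3)$ and $1/k$ |
| Best estimator | $1/r$ |

The standard spectral methods have width one. To check non-degeneracy, consider a quadratic score on the sphere. Its $\delta$-maximizers lie within distance $\sqrt{\delta/\kappa}$ of the span of the eigenvectors whose eigenvalues are within $\kappa$ of the top. Suppose the limiting spectrum on pure noise has no atom at its upper edge. Then for any $\gamma'>0$ and small $\kappa$, this span has dimension at most $\gamma'd$ w.h.p. Its unit ball is covered by $(C/\epsilon)^{\gamma'd}$ balls of radius $\epsilon/2$, so the score is non-degenerate.

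- **PLS.** The leading component maximizes $2\langle y^1,y^2\rangle$. Its null spectrum has no such atom [5].
- **Canonical correlation analysis (CCA).** Assume $\lim(n_1+n_2)/d<1$. The score is $2\langle y^1,y^2\rangle/|y|^2$. W.h.p. its denominator is bounded above and below on the sphere, so it can be clipped without effect. A bi-Lipschitz change of variables gives a quadratic score, whose null spectrum has no such atom [17].
- **Linearized AMP.** The matrix $\Gamma_w$ of [1] defines a quadratic score of width one up to $o(1)$, since its removed diagonal concentrates. It is covered whenever its null spectrum has no such atom.

Deflation leads to scores with several stages. Theorem 1 shows that a fixed number of such stages, sampled or non-degenerately optimized, cannot pass $\eta_1=1$.

## 5 Conclusions

With more than one modality, the recovery threshold generically depends on all the factors. The best rank-one prediction can be off by a factor of order $\min\{r,\sqrt L\}$ in effective SNR, and by no more. Within the class of Section 2.2, the threshold that can be reached is determined by the number of features fitted jointly.

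Three questions remain. We have not determined the optimal constant in front of $\sqrt L$. The lower bound needs a fixed number of stages, and it says nothing about narrow iterations whose length grows with $d$. Finally, (6) uses the covariance $\Sigma$, and we have not studied how to adapt to an unknown one.

## Appendix A. Subcritical models

**Lemma 2.** Suppose $\eta(A)\le\bar\eta<1$. For each $\epsilon>0$ there are $C,c(\epsilon)>0$, depending on $A$ only through $\bar\eta$ and its dimensions, such that every randomized estimator with $|\hat\theta|\le1$ satisfies

$$\mathbb P\big(|m(\hat\theta)|\ge\epsilon\big)\le Ce^{-2c(\epsilon)d}.$$

Moreover, events for the data that hold w.h.p. on pure noise also hold w.h.p. in the model.

*Proof.* Choose $b>1$ and $\gamma>0$ with $b(\sqrt{\bar\eta}+2\gamma)<1$. Let $\mathcal G$ be the event that $\|G\|^2\le bd$ and $\|W^z\|^2\le bn_z$ for all $z$. By Bernstein's inequality, its complement has exponentially small probability.

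Let $S=X-\xi$ be the signal, $\mathbb Q$ the law of pure noise, and $\ell_S(X)=e^{\langle S,X\rangle-|S|^2/2}$ the likelihood ratio. Primes denote an independent copy of the signal. Put

$$R_z=(W^z)^TW'^z/\sqrt{n_z},\qquad H=G^TG'/\sqrt d.$$

Then $\mathbb E_{\mathbb Q}\ell_S\ell_{S'}=e^{\langle S,S'\rangle}$, and

$$\langle S,S'\rangle=\langle R,\mathcal AH\rangle\le\tfrac12\sqrt{\bar\eta}\,(|R|^2+|H|^2).$$

Condition on $(W,G)\in\mathcal G$. By (2), the vector $\zeta=(R,H)$ satisfies $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{b|u|^2/2}$. Averaging over Gaussian $u$ gives $\mathbb Ee^{t|\zeta|^2/2}\le(1-bt)^{-(Lr^2+K^2)/2}$ for $0\le t<1/b$. Consequently

$$\mathbb E\big[1_{\mathcal G}\,e^{\langle S,S'\rangle+\gamma|R|^2}\big]\le C. \tag{7}$$

Cauchy–Schwarz now gives $\mathbb P(X\in E)\le\mathbb P(\mathcal G^c)+\sqrt{C\,\mathbb Q(E)}$, which proves the last assertion.

Next fix $X$ and $\theta$. Let $\nu$ be the measure with density $1_{\mathcal G}1_{\{|m(\theta)|\ge\epsilon\}}\ell_S(X)$ with respect to the prior, and let $p=p(X,\theta)$ be its mass. With $\Phi=(W^z(W^z)^T/n_z)_z$ we have

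$$|m(\theta)|^2=\big\langle\Phi,(\theta^z(\theta^z)^T)_z\big\rangle.$$

The second tuple has norm at most one, so $\epsilon^2p\le|\int\Phi\,d\nu|$.

The quantity $\rho=\langle\Phi,\Phi'\rangle=\sum_z|R_z|^2/n_z$ is at most $Lrb^2$ on $\mathcal G\cap\mathcal G'$. Therefore

$$\epsilon^4p^2\le\iint\rho\,d\nu\,d\nu\le\tfrac12\epsilon^4p^2+Lrb^2\,\mathbb E_{S,S'}\big[1_{\mathcal G}1_{\{\rho\ge\epsilon^4/2\}}\ell_S\ell_{S'}\big].$$

The last term does not depend on $\theta$. By (7), its $\mathbb Q$-expectation is at most $C\exp(-\gamma\epsilon^4\min_zn_z/2)$. We conclude from

$$\mathbb P\big(\mathcal G,\ |m(\hat\theta)|\ge\epsilon\big)=\mathbb E_{\mathbb Q}\,p(X,\hat\theta)\le\big(\mathbb E_{\mathbb Q}\,p(X,\hat\theta)^2\big)^{1/2}.\qquad∎$$

## Appendix B. Lower bound for narrow learners

We prove Theorem 1(i). Its last sentence is Lemma 2. For the rest, note that Lemma 2 applies to all $X^\Pi$, $\Pi\in\mathcal P_k$, with the same $c(\epsilon)$.

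### B.1 Comparison with sub-models

Build $X$ and all $X^\Pi$ from the same $(W,G,\xi)$. A superscript $\Pi$ marks quantities computed from $X^\Pi$. We work on the w.h.p. event that $\|W^z\|\le2\sqrt{n_z}$, $\|G\|\le2\sqrt d$ and $\|\xi^z\|\le C\sqrt d$. On it, all embeddings are bounded and the linear map $m$ has norm at most $2$. Since

$$y^z(\theta)-y^{\Pi,z}(\theta)=\alpha_z^{-1/4}d^{-1/2}\,V^z(I-\Pi_z)\,m^z(\theta),$$

there is a constant $C_0$ such that, for all encoders and all tuples of orthogonal projections,

$$|f_t-f_t^\Pi|\le C_0\sum_{s\le t}|(I-\Pi)m(\theta_s)|. \tag{8}$$

For $\tau>0$, let $\mathcal N_\tau$ be a finite $\tau/2$-net of $\mathcal P_k$ in operator norm. It does not depend on $d$. Regard $f_t$ as a function of its last encoder $\theta$, and suppose $\sum_{s<t}|m(\theta_s)|\le\tau$. Since $\operatorname{rank}m^z(\theta)\le k$, (8) has two consequences.

- **(a)** For every $\theta$, some $\Pi\in\mathcal N_\tau$ satisfies $|f_t(\theta)-f_t^\Pi(\theta)|\le2C_0\tau$.
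- **(b)** If $|m(\theta)|\le\tau$, this inequality holds for every $\Pi$.

### B.2 Samplers

Let $\mathbb P$ and $\mathbb P^\Pi$ be the joint laws of $(W,G,\xi)$ and the encoders when the sampler runs on $X$ and on $X^\Pi$. Let $Z_t=\int e^{df_t}d\pi_t$. The log-likelihood ratio of the two laws up to stage $t$ is

$$\Lambda_t^\Pi=\sum_{s\le t}\big[d(f_s-f_s^\Pi)+\log(Z_s^\Pi/Z_s)\big].$$

We show by induction that, under $\mathbb P$, we have $m(\theta_t)\to0$ and $\Lambda_t^\Pi\le o(d)$ for each fixed $\Pi\in\mathcal P_k$. Assume this for all earlier stages.

Let $p_\epsilon^\Pi$ be the fraction of $Z_t^\Pi$ contributed by $\{|m(\theta)|\ge\epsilon\}$. By Lemma 2 and Markov's inequality, the event $E=\{p_\epsilon^\Pi>e^{-c(\epsilon)d}\}$ has $\mathbb P^\Pi(E)\le Ce^{-c(\epsilon)d}$. It depends only on $(W,G,\xi)$ and the earlier encoders. Hence

$$\mathbb P(E)\le\mathbb P\big(\Lambda^\Pi_{t-1}>c(\epsilon)d/2\big)+e^{c(\epsilon)d/2}\,\mathbb P^\Pi(E)\to0.$$

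In particular $p_\tau^\Pi\le1/2$ w.h.p. With (b), this gives for each fixed $\Pi$ and $\tau$

$$Z_t^\Pi\le2e^{2C_0\tau d}Z_t\quad\text{w.h.p.} \tag{9}$$

By (a), the conditional probability that $|m(\theta_t)|\ge\epsilon$ is then w.h.p. at most

$$e^{2C_0\tau d}\sum_{\Pi\in\mathcal N_\tau}p_\epsilon^\Pi\,\frac{Z_t^\Pi}{Z_t}\le2\,\#\mathcal N_\tau\;e^{(4C_0\tau-c(\epsilon))d}.$$

Choosing $\tau<c(\epsilon)/(4C_0)$ shows that $m(\theta_t)\to0$. Now (8) and (9), with $\tau$ arbitrarily small, give $\Lambda_t^\Pi\le o(d)$. This completes the induction.

### B.3 Non-degenerate optimizers

We first prove the following claim.

- **(c)** For each $\epsilon>0$ there is $\delta>0$ such that, for each fixed $\Pi\in\mathcal P_k$, w.h.p. every encoder in every sequence of $\mathcal O_\delta(X^\Pi)$ has $|m|\le\epsilon$.

Take $\delta$ from non-degeneracy, with radius $\epsilon/4$ and $\gamma=c(\epsilon/2)$. By the last assertion of Lemma 2, such a cover also exists w.h.p. for $X^\Pi$. Projecting onto the unit balls, we may assume that the centers are sequences of encoders.

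A uniformly chosen center is a randomized estimator based on $X^\Pi$. So the probability that some center contains an encoder with $|m|\ge\epsilon/2$ is at most $Te^{\gamma d}Ce^{-2\gamma d}+o(1)$. Since $m$ is $2$-Lipschitz, (c) follows. It also applies to $\delta$-optimal initial segments, because these can be extended by exact maximization.

We now show by induction that $m(\theta_t)\to0$ and that $(\theta_1,\dots,\theta_t)$ is $o(1)$-optimal for each fixed $X^\Pi$. Assume this for all earlier stages. By (c), a maximizer of $f_t^\Pi$, given the earlier encoders, has vanishing overlap. So (8) gives

$$\max f_t^\Pi\le\max f_t+o(1). \tag{10}$$

Fix $\epsilon$, take $\delta$ from (c), and let $\tau<\delta/(2C_0)$. By (a) and (10), w.h.p. some $\Pi\in\mathcal N_\tau$ satisfies

$$f_t^\Pi(\theta_t)\ge\max f_t-2C_0\tau-o(1)\ge\max f_t^\Pi-\delta.$$

Since $\mathcal N_\tau$ is finite, (c) gives $|m(\theta_t)|\le\epsilon$ w.h.p. Thus $m(\theta_t)\to0$. By (8) and (10), $\theta_t$ is then $o(1)$-optimal for each fixed $X^\Pi$. ∎

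## Appendix C. Analysis of the spectral method

We prove Theorem 1(ii) using the following consequence of [13, Corollary 2.3].

> Let $Y=N_0+\sum_ig_iN_i$ be a symmetric $n\times n$ matrix, with the $g_i$ independent standard Gaussians. Let $Y_{\rm free}=N_0\otimes1+\sum_iN_i\otimes s_i$, with $(s_i)$ a free semicircular family. Let $\sigma^2=\|\sum_{i\ge1}N_i^2\|$, and let $v^2$ be the operator norm of the covariance of the entries of $Y$. Then, for an absolute constant $C$, with probability at least $1-e^{-t^2}$,
> $$|\lambda_{\max}(Y)-\lambda_{\max}(Y_{\rm free})|\le C\sqrt{v\sigma}\,(\log n)^{3/4}+Cvt.$$

The scaling of $B$ and the inequality $P_z\succeq A_z^T\Pi_zA_z$ give

$$\eta(B)=\eta_k^{-1/3}<1,\qquad \mu^2:=\Big\|\sum_zP_z\otimes B_z^TB_z\Big\|\ge\eta_k^{1/3}>1.$$

**Linearization.** On pairs $x=(\theta,h)$ with $h\in\mathbb R^{d\times K}$, define a symmetric operator $N(X)$ by

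$$\langle x,N(X)x\rangle=2\sum_z(n_zd)^{-1/4}\big\langle(X^z)^T\theta^zB_z,h\big\rangle.$$

Condition on $(W,G)$ and expand $N(\xi)=\sum_ig_iN_i$ over the noise entries. The $N_i$ are mutually orthogonal with $|N_i|^2=O(1/d)$, so $v^2=O(1/d)$.

Let $\Psi(Z)=\sum_iN_iZN_i$. Suppose $Z$ multiplies $\theta^z$ and $h$ on the right by symmetric matrices $Z_z$ and $Z_0$. Then $\Psi(Z)$ has the same form, with matrices

$$\alpha_z^{1/2}B_zZ_0B_z^T\qquad\text{and}\qquad\sum_z\alpha_z^{-1/2}B_z^TZ_zB_z.$$

Two applications send $Z_0$ to $\sum_zB_z^TB_zZ_0B_z^TB_z$, and this map has norm $\eta(B)$. Hence

$$\|\Psi^j(I)\|\le C\,\eta(B)^{j/2}. \tag{11}$$

Set $Y=N(X)-I-\Psi(I)$. The matrices of $I+\Psi(I)$ are $D_z$ and $D_0$, so $f(\theta)=\max_h\langle x,Yx\rangle$. The quoted result gives $\lambda_{\max}(Y)=\lambda_{\max}(Y_{\rm free})+o(1)$.

**The free operator.** Realize $s_i=l_i+l_i^*$ with creation operators on the full Fock space. These satisfy $l_i^*l_j=\delta_{ij}$. With $\mathsf C=\sum_iN_i\otimes l_i$ we have $\mathsf C^*(Z\otimes1)\mathsf C=\Psi(Z)\otimes1$. Writing $S=X-\xi$, we obtain

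$$Y_{\rm free}=N(S)\otimes1-(1-\mathsf C)^*(1-\mathsf C). \tag{12}$$

On pure noise, (12) is negative semidefinite. The maximizing $h$ is bounded w.h.p., so the pure-noise score $f^0$ satisfies $\max f^0\le o(1)$.

With the signal present, $N(S)$ has bounded rank. By the law of large numbers, $W^z/\sqrt{n_z}$ and $G/\sqrt d$ are asymptotically isometries. So $\lambda_{\max}(N(S))$ tends to the norm of $H\mapsto(A_zHB_z^T)_z$, which is $\mu$. For unit vectors $x,w$, Bessel's inequality gives $\langle x,\Psi(ww^T)x\rangle\le v^2$. Therefore $\|\Psi^j(N(S))\|=O(1/d)$ for each fixed $j\ge1$.

Let $x$ be a unit top eigenvector of $N(S)$, let $\omega$ be the vacuum vector, and put $u=\sum_{j=0}^{J-1}\mathsf C^j(x\otimes\omega)$. The terms lie in different levels of the Fock space, so $|u|^2\le C$ by (11). Also $(1-\mathsf C)u=(1-\mathsf C^J)(x\otimes\omega)$. Hence

$$\langle u,Y_{\rm free}u\rangle=\sum_{j<J}\langle x,\Psi^j(N(S))x\rangle-1-\langle x,\Psi^J(I)x\rangle\ge\mu-1-C\eta(B)^{J/2}-o(1).$$

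For a large fixed $J$, we get $\lambda_{\max}(Y)\ge3c$ w.h.p. for some constant $c>0$. A unit vector attaining this value has $\theta\ne0$, so $\max f\ge3c$ on the sphere.

**Overlap.** By (8) with $\Pi=0$,

$$f(\theta)\le f^0(\theta)+C_0|m(\theta)|\le C_0|m(\theta)|+o(1)$$

uniformly in $\theta$. So w.h.p. every $\theta$ with $f(\theta)\ge c$ has $|m(\theta)|\ge c/(2C_0)$. This covers the maximizers.

For the sampler, note that w.h.p. $f$ has a bounded Lipschitz constant on the sphere. Thus $f\ge2c$ on a cap of fixed radius, which has measure at least $e^{-Cd}$. The set $\{f<c\}$ therefore receives mass at most $e^{(C-\beta c)d}$, which vanishes for large $\beta$. ∎

## Appendix D. The largest gain

We prove Theorem 2, assuming $A\ne0$.

### D.1 Upper bounds

Every $r\times r$ matrix satisfies $|N|^2\le(r/k)|N|_{(k)}^2$. By (5), $\eta\le(r/k)\eta_k$.

For the other bound, $P_z\otimes P_z\preceq\frac12(P_z^2\otimes I+I\otimes P_z^2)$ gives $\eta\le\|\sum_zP_z^2\|$. Let $u$ be a unit top eigenvector of $\sum_zP_z^2$, and set

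$$M_z=A_zuu^TA_z^T,\qquad J=\mathcal A^*M=\sum_zP_zuu^TP_z.$$

Then $J\succeq0$ has rank at most $L$, with $\operatorname{tr}J\ge\eta$ and $|M|^2=u^TJu$. Let $a\in\mathbb R^L$ list its nonzero eigenvalues in decreasing order, padded with zeros. By (5), $\eta_1\ge|J|^2/|M|^2\ge|a|^2/a_1$.

The symmetric part of $e_1\mathbf 1^T$ has top eigenvalue $(1+\sqrt L)/2$. Therefore

$$\eta\le\sum_ia_i\le\frac{1+\sqrt L}{2}\,\frac{|a|^2}{a_1}\le\frac{1+\sqrt L}{2}\,\eta_1.$$

Since $\eta_1\le\eta_k$, this proves (i).

### D.2 Matching examples

Take an integer $1\le q\le\sqrt L$ and $K=qr$. For $z\le q^2$, let $A_z$ have independent $\mathcal N(0,1/K)$ entries. Set the other $A_z$ to zero.

Write $\mathcal A=\mathbb E\mathcal A+\mathcal E$. The mean sends $H$ to $(\operatorname{tr}H/K)I_r$ in each of the $q^2$ active modalities. By (5) and the triangle inequality,

$$\sqrt\eta\ge\sqrt q-\|\mathcal E\|,\qquad\sqrt{\eta_k}\le\sqrt{qk/r}+\|\mathcal E\|. \tag{13}$$

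We claim that, for an absolute constant $C$,

$$\mathbb E\|\mathcal E\|\le C\sqrt{1+(\log q)/r}. \tag{14}$$

Granting this, choose a nonzero realization with $\|\mathcal E\|$ at most the right side. For $q=\lfloor\min\{r/k,\sqrt L\}\rfloor$, that side is bounded by an absolute constant. Then (13) and $\eta\ge\eta_k$ give $\eta/\eta_k\ge cq$. For $q=\lfloor\sqrt L\rfloor\to\infty$ with $r$ fixed, (13) gives $\eta/\eta_k\ge r/k-o(1)$. Together with (i), this proves (ii).

We prove (14) by the decoupling and moment method of [18, 19]. Let $A'$ be an independent copy of $A$, and stack the blocks vertically. Jensen's inequality and the rotation $(A,A')\mapsto(A+A',A-A')/\sqrt2$ give

$$\mathbb E\|\mathcal E\|\le\mathbb E\|(A_z\otimes A_z-A_z'\otimes A_z')_z\|\le2\,\mathbb E\|(A_z\otimes A_z')_z\|.$$

Condition on $A'$, and write $A_z=q^{-1/2}(g_{z1},\dots,g_{zq})$. The $g_{zj}$ are independent $r\times r$ matrices with $\mathcal N(0,1/r)$ entries. Up to the order of tensor factors, the last stacked matrix is

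$$Q=\sum_{z,j}a_{zj}\otimes g_{zj},\qquad a_{zj}=q^{-1/2}e_ze_j^T\otimes A_z'\in\mathbb R^{q^2r\times q^2r}.$$

With $i=(z,j)$, put

$$\sigma^2=\max\Big\{\Big\|\sum_ia_ia_i^T\Big\|,\Big\|\sum_ia_i^Ta_i\Big\|\Big\}=\max\Big\{\max_z\|A_z'\|^2,\ \frac1q\Big\|\sum_zA_z'^TA_z'\Big\|\Big\}.$$

A standard Gaussian $n\times n'$ matrix has expected norm at most $\sqrt n+\sqrt{n'}$. With Gaussian concentration, this gives $\mathbb E\sigma\le C$.

By Wick's formula,

$$\mathbb E_g\operatorname{tr}(QQ^T)^p=\sum_\pi w_\pi\sum_{i\sim\pi}\operatorname{tr}\big(a_{i_1}a_{i_2}^T\cdots a_{i_{2p-1}}a_{i_{2p}}^T\big).$$

Here $\pi$ runs over pairings of $\{1,\dots,2p\}$, and $i\sim\pi$ means that paired indices agree. The weights are nonnegative and sum to $\mathbb E\operatorname{tr}(g_{11}g_{11}^T)^p$.

For fixed $\pi$, the matrix $\sum_{i\sim\pi}a_{i_1}a_{i_2}^T\cdots a_{i_{2p}}^T$ factors into $2p$ operators. Reading from the right, the first letter of each pair creates a tensor factor that stores its index, by $\sum_ie_i\otimes a_i$ or $\sum_ie_i\otimes a_i^T$. The second letter removes that factor, by the transpose of one of these operators. Each operator has norm at most $\sigma$. Thus

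$$\mathbb E_g\|Q\|^{2p}\le q^2r^2\,\sigma^{2p}\,\mathbb E\|g_{11}\|^{2p}.$$

Take $p=\lceil r+\log q\rceil$. Then $(qr)^{1/p}\le e$, and Gaussian concentration gives $(\mathbb E\|g_{11}\|^{2p})^{1/2p}\le C\sqrt{p/r}$. Taking $2p$-th roots and averaging over $A'$ proves (14).

### D.3 Generic strictness

Suppose $\eta_k=\eta_{k+1}$ for some $k<r$, and let $M$ attain $\eta_k$ in (5). The quadratic form $\eta_k|M'|^2-|\mathcal A^*M'|^2$ vanishes at $M$. It is nonnegative on positive semidefinite tuples of rank at most $k+1$.

Add $txx^T$ to $M_z$ and differentiate at $t=0^+$. Since $x$ is arbitrary,

$$\sum_{z'}\Sigma_{zz'}M_{z'}\Sigma_{z'z}\preceq\eta_kM_z.$$

So $\Sigma_{zz'}$ maps the range of $M_{z'}$ into the range of $M_z$.

For almost every $\Sigma$, all blocks are invertible. The ranges then have a common dimension between $1$ and $k$. The range of $M_1$ is thus a proper nonzero invariant subspace of both $\Sigma_{11}$ and $\Sigma_{12}\Sigma_{21}$.

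However, for almost every $\Sigma$, the block $\Sigma_{11}$ has simple spectrum and $\Sigma_{12}\Sigma_{21}$ has no zero entry in the eigenbasis of $\Sigma_{11}$. No such subspace then exists. This proves (iii). ∎

## Appendix E. Two modalities

We prove Theorem 3. The inequality $\lambda_r\le\lambda_1$ follows from $\eta_1\le\eta$.

**Upper bound.** Suppose $\eta>1$ at $\lambda$. Then some $H\succeq0$ satisfies

$$|A_1HA_1^T|^2+\lambda|A_*HA_*^T|^2>|H|^2. \tag{15}$$

Write $H=UU^T$, with columns $u_i$. Rotating the columns, we may assume that the vectors $A_1u_i$ are orthogonal and vanish for $i>r$. A further rotation among the columns with $i>r$ makes their images $A_*u_i$ orthogonal.

Then $|A_1HA_1^T|^2=\sum_i|A_1u_i|^4$ and $|H|^2\ge\sum_i|u_i|^4$. Also

$$|A_*HA_*^T|\le\sum_{i\le r}|A_*u_i|^2+\Big(\sum_{i>r}|A_*u_i|^4\Big)^{1/2}\le\sqrt{r+1}\,\Big(\sum_i|A_*u_i|^4\Big)^{1/2}.$$

So some $i$ satisfies $|A_1u_i|^4+(r+1)\lambda|A_*u_i|^4>|u_i|^4$. Testing (5) with $u_iu_i^T$ shows that $\eta_1>1$ at $(r+1)\lambda$.

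**Example.** Let $K=r$ and let $\delta>0$ be small. Take $A_1=\operatorname{diag}\big((1-\delta^{4i})^{1/2}\big)_{i\le r}$. Let $A_*$ have the single nonzero row $a=(\delta,\delta^2,\dots,\delta^r)$.

For $H=\operatorname{diag}(\delta^{-2i})$ we have $|A_*HA_*^T|=r$ and $|H|^2-|A_1HA_1^T|^2<2r$. So (15) holds at $\lambda=2/r$, and $\lambda_r\le2/r$.

Now consider a rank-one sub-model. In the second modality it is best to keep the nonzero row. In the first, let $\Pi_1=xx^T$ with $|x|=1$, and put $b=A_1x$. The effective SNR is the top eigenvalue of

$$\begin{pmatrix}|b|^4&\sqrt\lambda\,\langle a,b\rangle^2\\ \sqrt\lambda\,\langle a,b\rangle^2&\lambda|a|^4\end{pmatrix}.$$

Since $|b|<1$, this eigenvalue is at most one provided that

$$\lambda\langle a,b\rangle^4\le(1-|b|^4)(1-\lambda|a|^4). \tag{16}$$

Let $\kappa=1-|b|^2=\sum_i\delta^{4i}x_i^2$, so $0<\kappa\le\delta^4$. For $\lambda\le2$, the right side of (16) is at least $(2-O(\delta))\kappa$.

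We also have $|x_i|\le\min\{1,\sqrt\kappa\,\delta^{-2i}\}$. With $t_i=\delta^i\kappa^{-1/4}$, this gives

$$|\langle a,b\rangle|\le\kappa^{1/4}\sum_i\min\{t_i,1/t_i\}\le\kappa^{1/4}\,\frac{1+\delta}{1-\delta}.$$

For the last step, extend $(t_i)$ to a two-sided geometric sequence and let $t$ be its term in $(\delta,1]$. The extended sum equals $(t+\delta/t)/(1-\delta)$, and $t+\delta/t\le1+\delta$.

Thus (16) holds for every $x$ when $\lambda\le2-O(\delta)$. Hence $\lambda_1\ge2-O(\delta)$ and $\lambda_1/\lambda_r\ge r(1-O(\delta))$. Letting $\delta\to0$ completes the proof. ∎
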